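# A TWO-SIDED ENTROPY BOUND FOR PARTIAL-SUM PROCESSES WITH HEAVY-TAILED MASSES

Claude

*Autonomous unpublished manuscript*

Let $\mathbf S$ be a countable set and let $X_1,\dots,X_n$ be independent integrable processes on $\mathbf S$. Let $\xi_1,\dots,\xi_n$ be independent, symmetric, integrable masses, independent of the $X_i$. When each mass has a log-convex tail, the expected supremum of $S_n(s)=\sum_{i=1}^n\xi_iX_i(s)$ is determined up to a universal factor. It is of the order of the sum of two nonrandom quantities: an entropy integral without brackets, and the size of the largest tree along which single summands split $\mathbf S$. For doubling tails the same holds with a factor depending on the doubling constant. For arrays of this form whose largest summands are uniformly integrable, a necessary and sufficient condition for convergence to a tight limit follows. A two-sided bound is also given for integrable processes driven by a symmetric Lévy noise with log-convex Lévy tail. The estimate fails for the tail $\exp(-u^b)$ whenever $b>1$.

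*Key words and phrases.* Partial-sum processes, canonical processes, bracketing, majorizing measures, log-convex tails, weak convergence.

**1. Introduction.** This paper gives matching upper and lower bounds for the supremum of a sum of independent random functions carrying symmetric heavy-tailed masses. The index set is arbitrary, and the summands need not be identically distributed or have finite variance. For such sums the bounds show exactly what must be added to an entropy condition when the brackets are removed.

Let $\mathbf S$ be countable and consider

$$S_n(s)=\sum_{i=1}^n Y_i(s),\qquad Y_i(s)=\xi_iX_i(s),\quad s\in\mathbf S. \tag{1.1}$$

If the $X_i$ are nonrandom, the masses sit at fixed locations. This case includes the set-indexed sums of Alexander and Pyke (1986) and Bass and Pyke (1985), and $S_n$ is then also called a canonical process. If $X_i(s)=f(s,V_i)$, the masses sit at the random locations $V_i$.

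Ossiander (1987) proved a central limit theorem under the Gaussian entropy condition, with metric entropy replaced by entropy with $L_2$ bracketing. Her closing remarks ask how bracketing is related to conditions of Vapnik–Červonenkis type, whether lattice sums and empirical processes can be treated together, and what happens in stable domains of attraction. Andersen, Giné, Ossiander and Zinn (1988) and Andersen, Giné and Zinn (1988) extended her method to majorizing measures, triangular arrays and infinitely divisible limits. Their conditions are sufficient but not necessary.

For light-tailed masses at fixed locations, exact results are known. Talagrand (1987) treated Gaussian masses and Talagrand (1994) the tails $\exp(-u^b)$, $b\ge1$. Bednorz and Latała (2014) treated random signs, Latała and Tkocz (2015) masses with regularly growing moments, and Hu, Wang and Wu (2026) general log-concave tails. For heavier tails one can condition on the sizes of the masses, but the resulting estimate is the expectation of a random chaining functional; see Bogucki (2015). Bednorz and Martynek (2022) decompose a general infinitely divisible or empirical process into a part controlled by chaining and a part controlled by absolute values. The second part is again an expected supremum. Park and Pham (2024) and Bednorz, Martynek and Meller (2024) show that large values of such positive processes are accounted for by a family of simple events of small total probability.

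Our aim is a nonrandom formula for tails at least as heavy as the exponential. For symmetric integrable masses with log-convex tails we prove

$$K^{-1}(\gamma+\Theta)\le E\sup_{s\in\mathbf S}S_n(s)\le K(\gamma+\Theta) \tag{1.2}$$

with $K$ universal. Here $\gamma$ is an entropy integral computed from truncated second moments of increments, without brackets. The term $\Theta$ is combinatorial. It is the largest size of a tree in which $\mathbf S$ is repeatedly split in two by the values of a single summand. Weibull masses with $b\le1$ are covered. So are all integrable symmetric masses with regularly varying tails, with $K$ depending on the law.

Several of the ideas used have earlier sources. Our trees are weighted relatives of those of Littlestone (1988) and Attias, Hanneke, Kalavasis, Karbasi and Velegkas (2023). Talagrand (1988) showed that shattering is the only obstruction to the central limit theorem for a pregaussian class of sets. Barvinok and Samorodnitsky (2007) used weights with exponential tails to estimate the logarithm of the size of a family of sets. The truncated distances are those of Talagrand (1993). Chaining by relative entropy appears in Asadi, Abbe and Verdú (2018), and our stratification is adapted from Bass (1985) and Ossiander (1987). The main step is a sequential procedure which turns the summands discarded by the stratification into a tree.

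Section 2 defines the class of masses and the two functionals. Section 3 states and proves (1.2). Section 4 contains the limit theorem and the result for Lévy noises. Section 5 gives examples which delimit the theorem.

**2. Notation and assumptions.** In (1.1) all the $\xi_i$ and $X_i$ are independent, each $\xi_i$ is symmetric, and $E|\xi_i|$ and $E|X_i(s)|$ are finite. Write $Y=(Y_1,\dots,Y_n)$ and

$$M(Y)=E\sup_{s\in\mathbf S}\sum_iY_i(s).$$

The definitions below are made for finite $\mathbf S$. For countable $\mathbf S$, each of $M$, $\gamma$ and $\Theta$ is the supremum of its values on finite subsets.

The letter $K$ denotes a constant which may change from line to line and is universal unless otherwise stated. The r.v. $g$ is standard normal, and $\zeta$ has density $\frac12e^{-|u|}$. Subscripted copies are independent of each other and of everything else. We write $\zeta X$ for $(\zeta_1X_1,\dots,\zeta_nX_n)$.

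For integrable random vectors, $U\prec U'$ means that $E\psi(U)\le E\psi(U')$ for every convex $\psi$. This order is preserved by adding independent terms. A conditional expectation of $U$ is dominated by $U$. If $\eta\prec\eta'$ are real and independent of $X$, then $\eta X\prec\eta'X$. For symmetric real r.v.'s, $a>0$ and $b\ge1$,

$$P(|\eta|>au)\le bP(|\eta'|>u)\ \text{ for all }u>0\quad\text{implies}\quad\eta\prec ab\,\eta'. \tag{2.1}$$

Indeed, if $\delta$ is an independent Bernoulli r.v. of mean $1/b$, then $\eta/b\prec\delta\eta\prec a\eta'$. In particular $g\prec2\zeta$.

DEFINITION 2.1. Let $\kappa\ge1$. A symmetric r.v. $\xi$ is *$\kappa$-heavy* if there is a r.v. $w\ge0$, independent of $\zeta$, such that for all $u>0$

$$P(|\xi|>\kappa u)\le\kappa P(w|\zeta|>u),\qquad P(w|\zeta|>\kappa u)\le\kappa P(|\xi|>u). \tag{2.2}$$

LEMMA 2.1. *Let $\xi$ be symmetric and put $T(u)=P(|\xi|>u)$. If $T$ is log-convex on $(0,\infty)$, then $\xi$ is $2$-heavy. If $T$ is doubling, that is, $T(u/2)\le BT(u)$ for all $u>0$, then $\xi$ is $\kappa$-heavy with $\kappa$ depending only on $B$.*

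PROOF. Let $T$ be log-convex and not identically zero. Define the law of $w$ by

$$P(w\ge v)=\inf_{u>0}T(u)e^{u/v},\qquad v>0.$$

The right side is at most one, is nonincreasing and left continuous, and tends to zero. Given $u>0$, let $-1/v<0$ be the slope of a supporting line of $\ln T$ at $u$. Then $P(w\ge v)=T(u)e^{u/v}$, and so

$$P(w|\zeta|>u)\ge P(w\ge v)e^{-u/v}=T(u).$$

In the other direction,

$$P(w|\zeta|>2u)\le\int_0^\infty e^{-x}P(w\ge2u/x)\,dx\le T(u)\int_0^\infty e^{-x/2}\,dx=2T(u).$$

If $T$ is doubling, give $w$ the law of $|\xi|$. Then $P(w|\zeta|>u)=ET(u/|\zeta|)$, which lies between $e^{-1}T(u)$ and $T(u)E\max\{1,(2|\zeta|)^{\log_2B}\}$. □

An atom at zero is permitted, so the masses may be very sparse.

For a probability $\mu$ on $\mathbf S$ and a function $\varphi\ge0$ on $\mathbf S\times\mathbf S$, put

$$F(\mu,\varphi)=-\sum_s\mu(s)\ln\sum_t\mu(t)e^{-\varphi(s,t)}.$$

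This is increasing in $\varphi$. By Jensen's inequality,

$$F(\mu,\varphi)\le\sum_{s,t}\mu(s)\mu(t)\varphi(s,t),\qquad F(\mu,c\varphi)\le cF(\mu,\varphi)\quad\text{for }c\ge1. \tag{2.3}$$

DEFINITION 2.2. For any independent processes $Y_1,\dots,Y_n$ and $r>0$, let

$$\varphi_r(s,t)=\sum_iE\min\{r^{-2}(Y_i(s)-Y_i(t))^2,1\}.$$

The *entropy integral* of $Y$ is

$$\gamma(Y)=\sup_\mu\int_0^\infty F(\mu,\varphi_r)\,dr. \tag{2.4}$$

Since $\int_0^\infty\min\{x^2/r^2,1\}\,dr=2|x|$, the first part of (2.3) gives

$$\gamma(Y)\le2\sup_{s,t}\sum_iE|Y_i(s)-Y_i(t)|. \tag{2.5}$$

The map $\varphi\mapsto F(\mu,\varphi)$ is 1-Lipschitz in the sup-norm. Hence the same identity shows that, for finite $\mathbf S$, $\gamma$ is continuous under $L_1$ convergence of the $Y_i$.

We use the majorizing measure theorem in Fernique's form [Talagrand (1987); Talagrand (2021), Chapter 3]. Let $Z$ be a centered Gaussian process on a finite set, let $\rho(s,t)^2=E(Z(s)-Z(t))^2$, and let $B(s,u)$ denote closed $\rho$-balls. Then for every probability $\mu$,

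$$\sum_s\mu(s)\int_0^\infty\Big(\ln\frac1{\mu(B(s,u))}\Big)^{1/2}du\le KE\max_sZ(s). \tag{2.6}$$

LEMMA 2.2. *In this setting, $\int_0^\infty F(\mu,\rho^2/r^2)\,dr\le KE\max_sZ(s)$.*

PROOF. Fix $s$ with $\mu(s)>0$. Let $h(u)$ be the integrand in (2.6), and let $u_r=\inf\{u>0:h(u)\le u/r\}$. By right continuity $h(u_r)\le u_r/r$, so

$$-\ln\sum_t\mu(t)e^{-\rho(s,t)^2/r^2}\le h(u_r)^2+u_r^2/r^2\le2u_r^2/r^2.$$

If $u<u_r$, then $r>u/h(u)$. Writing $u_r^2=\int_0^{u_r}2u\,du$ and using Fubini's theorem gives $\int_0^\infty2u_r^2r^{-2}dr\le4\int_0^\infty h(u)\,du$. Now apply (2.6). □

Thus, for centered summands with finite variances, $\gamma(Y)$ is at most a constant times the expected supremum of the Gaussian process with the covariance of $S_n$.

To define the second functional, we first cut the law of each summand into atoms.

DEFINITION 2.3. A *list* $L$ is a countable collection of *entries* $e=(i_e,y_e,p_e)$. Here $i_e$ is an index, $y_e\in\mathbb R^{\mathbf S}$ and $p_e>0$, and $\sum_{e:i_e=i}p_e\le1$ for each $i$. Let the $Y_i^L$ be independent, with $Y_i^L$ equal to each of $y_e$ and $-y_e$ with probability $p_e/2$ for every entry of index $i$, and equal to $0$ otherwise. The list is *admissible* for $Y$ if $Y_i^L\prec Y_i$ for every $i$.

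At fixed locations with $X_i\ne0$, admissibility says that the entries of index $i$ have $y_e=u_eX_i$, where

$$\sum_{e:i_e=i}p_e(|u_e|-u)^+\le E(|\xi_i|-u)^+\quad\text{for all }u\ge0. \tag{2.7}$$

DEFINITION 2.4. A *splitting tree* for a set $A\subset\mathbf S$ and a list $L$ is a finite rooted tree with the following properties.

(i) Each vertex $v$ carries a nonempty set $A_v\subset A$, contained in the set of its parent.

(ii) Each interior vertex $v$ carries an entry $e=e(v)$ and has three children $v+$, $v-$ and $v0$. The edges to them have weights $p_e/2$, $p_e/2$ and $1-p_e$.

(iii) The *gap* $g_v=\min_{A_{v+}}y_e-\max_{A_{v-}}y_e$ is positive.

(iv) No entry occurs twice on a path, and the index $i_{e(v)}$ does not occur in the subtrees at $v+$ and $v-$.

The *size* of the tree is $\sum_vW_v\,p_{e(v)}\,g_v$, where $v$ runs over the interior vertices and $W_v$ is the product of the edge weights from the root to $v$. Let $\theta(A,L)$ be the supremum of the sizes, and put

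$$\Theta(Y)=\sup\{\theta(\mathbf S,L):L\text{ is admissible for }Y\}. \tag{2.8}$$

One may read a tree as a strategy. It inspects one possible value of one summand. If that value occurs, with either sign, it commits irrevocably to the corresponding side of a gap. The size is the mean total gap collected.

The function $\theta$ is increasing in $A$ and in $L$. Let $L^e$ denote $L$ with all entries of index $i_e$ removed. If $A_+,A_-\subset A$ are nonempty and $\min_{A_+}y_e-\max_{A_-}y_e\ge a>0$, then joining three trees at a new root gives

$$\theta(A,L)\ge p_ea+(1-p_e)\theta(A,L\setminus\{e\})+\tfrac12p_e\big(\theta(A_+,L^e)+\theta(A_-,L^e)\big). \tag{2.9}$$

The next lemma illustrates how $\Theta$ can be estimated by counting. The *Littlestone dimension* of a class of sets is the largest depth of a complete binary tree of points such that each path, read as a sequence of memberships and nonmemberships, is realized by a member of the class. If a point divides a finite class into two nonempty parts, one part has smaller dimension than the class.

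LEMMA 2.3. *Let $\mathbf S$ be a class of subsets of $\{1,\dots,n\}$ of Littlestone dimension $d$, and let $X_i(s)=\mathbf 1_s(i)$. For arbitrary symmetric integrable masses and every $u\ge0$,*

$$\Theta(Y)\le2du+\sum_iE(|\xi_i|-u)^+. \tag{2.10}$$

PROOF. Follow a random path, using the edge weights as transition probabilities. At a vertex $v$ with entry $e$ the gap is $|u_e|$, and one of $A_{v+}$, $A_{v-}$ has smaller dimension than $A_v$. Choose one such child and call a step to it a descent. The size is twice the expected sum of the gaps at descents. A path has at most $d$ descents, and the entry $e$ produces one with probability at most $p_e/2$. Now use $|u_e|\le u+(|u_e|-u)^+$ and (2.7). □

**3. Two-sided bounds.** We state the main theorem and the three estimates on which it rests. The theorem and two corollaries are deduced first, and the estimates are proved afterward.

THEOREM 3.1 (Two-sided bound). *Let $\mathbf S$ be countable, let $Y$ be as in Section 2, and suppose that every $\xi_i$ is $\kappa$-heavy. Then*

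$$K^{-1}\big(\gamma(Y)+\Theta(Y)\big)\le M(Y)\le K\big(\gamma(Y)+\Theta(Y)\big), \tag{3.1}$$

*where $K$ depends only on $\kappa$. In particular, $K$ is universal for masses with log-convex tails.*

In the three propositions $\mathbf S$ is finite.

PROPOSITION 3.1. *If the $Y_i^L$ are integrable, then $\theta(\mathbf S,L)\le2M(Y^L)$. Hence $\Theta(Y)\le2M(Y)$ for arbitrary symmetric integrable masses.*

PROPOSITION 3.2. *For independent integrable processes $X_i$, $\gamma(X)\le KM(\zeta X)$.*

PROPOSITION 3.3. *Let the $X_i$ be independent, each taking finitely many values. Let $L^*$ have the entries*

$$\big(i,\ (l+1)x,\ 2^{-l-1}P(X_i=x)\big), \tag{3.2}$$

*where $x$ runs over the values of $X_i$ and $l=0,1,2,\dots$. Then*

$$M(\zeta X)\le K\big(\gamma(X)+\theta(\mathbf S,L^*)\big).$$

PROOF OF THEOREM 3.1. We may take $\mathbf S$ finite. Choose independent $w_i$ as in (2.2) and put $X_i'=w_iX_i$. By (2.1),

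$$\kappa^{-2}M(\zeta X')\le M(Y)\le\kappa^2M(\zeta X').$$

We have $E\min\{\eta^2,1\}=\int_0^1P(\eta^2>z)\,dz$ and

$$\tfrac13\min\{a^2,1\}\le E\min\{\zeta^2a^2,1\}\le3\min\{a^2,1\}.$$

With (2.2), these show that the functions $\varphi_r$ of $Y$ and of $X'$ agree within a factor $3\kappa^3$. By (2.3), so do $\gamma(Y)$ and $\gamma(X')$. The lower bound in (3.1) now follows from Propositions 3.1 and 3.2.

For the upper bound, let $X_i''$ be the conditional expectation of $X_i'$ given a finite subfield of $\sigma(X_i')$. Form $L^*$ from $X''$. Then $Y_i^{L^*}$ has the law of $\varepsilon(N+1)X_i''$, where $\varepsilon$ is a random sign, $P(N=l)=2^{-l-1}$, and the three factors are independent. Since $P(N+1>2u)\le2e^{-u}$, (2.1) gives

$$Y_i^{L^*}\prec4\zeta_iX_i''\prec4\zeta_iX_i'\prec4\kappa^2Y_i.$$

Dividing the vectors of $L^*$ by $4\kappa^2$ therefore produces an admissible list. By Proposition 3.3,

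$$M(\zeta X'')\le K\big(\gamma(X'')+4\kappa^2\Theta(Y)\big).$$

Let $X_i''\to X_i'$ in $L_1$ and use the continuity of $M$ and $\gamma$. □

COROLLARY 3.1 (Finite variance). *Let the $\xi_i$ be i.i.d., $\kappa$-heavy and nondegenerate, with finite variance. For every countable $T\subset\mathbb R^n$, the quantities*

$$E\sup_{t\in T}\sum_i\xi_it_i\qquad\text{and}\qquad E\sup_{t\in T}\sum_ig_it_i+\Theta(Y),$$

*where $Y_i(t)=\xi_it_i$, agree within a factor depending only on the law of $\xi_1$.*

PROOF. Lemma 2.2 bounds $\gamma(Y)$ by a multiple of the Gaussian term. That term is bounded by a multiple of $M(Y)$, because $g\prec2\zeta$ and $(Ew)\zeta\prec w\zeta\prec\kappa^2\xi_1$. □

COROLLARY 3.2 (Positive processes). *Under the hypotheses of Theorem 3.1, suppose that all $X_i\ge0$. Then*

$$E\sup_s\sum_i|\xi_i|X_i(s)\qquad\text{and}\qquad\sup_s\sum_iE|\xi_i|X_i(s)+\Theta(Y)$$

*agree within a factor depending only on $\kappa$.*

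PROOF. Let $m$ be the supremum of the means. The first quantity is at least $m$, and it is at least $M(Y)\ge\Theta(Y)/2$. By symmetrization it is at most $m+2M(Y)$. Finally, $\gamma(Y)\le4m$ by (2.5). □

PROOF OF PROPOSITION 3.1. Put $m(A,L)=E\max_{s\in A}\sum_iY_i^L(s)$. This is nonnegative and increasing in $A$. Let the root $v$ of a splitting tree for $(A,L)$ carry the entry $e$, of index $i$, and condition on whether $Y_i^L$ uses this entry.

If it does not, each other entry of index $i$ has conditional probability at least its original probability. The conditional law of $Y_i^L$ then dominates that of $Y_i^{L\setminus\{e\}}$ in the convex order. If $Y_i^L$ uses $e$ with the sign $\pm$, restrict the maximum to $A_{v\pm}$. We obtain

$$m(A,L)\ge(1-p_e)\,m(A_{v0},L\setminus\{e\})+\tfrac12p_e\big(g_v+m(A_{v+},L^e)+m(A_{v-},L^e)\big).$$

By induction on the height, the size of the tree is at most $2m(A,L)$. For an admissible list, $M(Y^L)\le M(Y)$. □

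PROOF OF PROPOSITION 3.2. Let $\rho(s,t)^2=\sum_i(X_i(s)-X_i(t))^2$. Since $e^{-x}\le1-\frac12\min\{x,1\}$ for $x\ge0$, independence gives $Ee^{-\rho(s,t)^2/r^2}\le e^{-\varphi_r(s,t)/2}$. By Jensen's inequality and (2.3),

$$EF(\mu,\rho^2/r^2)\ge F(\mu,\varphi_r/2)\ge\tfrac12F(\mu,\varphi_r).$$

Integrate in $r$ and apply Lemma 2.2, conditionally on $X$, to $\sum_ig_iX_i$. The result follows from $g\prec2\zeta$. □

The remaining proof uses the usual variational inequality for relative entropy, $D(\cdot\|\cdot)$, in the following form.

LEMMA 3.1. *Given a random element $\omega$, let $H=(h_1,\dots,h_m)$ be drawn sequentially from finite sets, with $h_j$ having law $Q_j(\cdot\mid\omega,h_1,\dots,h_{j-1})$. Let $R_j(\cdot\mid h_1,\dots,h_{j-1})$ be laws which do not involve $\omega$. Suppose that $\psi$ takes values in $[-\infty,\infty)$, that $\psi(H,\omega)$ is integrable, and that $Ee^{\psi(h,\omega)}\le1$ for each fixed $h$. Then*

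$$E\psi(H,\omega)\le\sum_jE\,D(Q_j\|R_j).$$

PROOF. We may assume that the right side is finite. The exponential of $\psi(H,\omega)-\sum_j\ln(Q_j(h_j)/R_j(h_j))$ has mean at most one. Apply Jensen's inequality. □

PROOF OF PROPOSITION 3.3. Let $\omega=(X_i,\zeta_i)_{i\le n}$. Let $\tau=\tau(\omega)$ maximize $\sum_i\zeta_iX_i(s)$, and let $\mu$ be the law of $\tau$. The functions $\varphi_r$ are those of $X$. Put $r_k=2^{-k}$. Fix integers $k_0<k_1$ such that every value of every $X_i$ has oscillation at most $r_{k_0}$ on $\mathbf S$.

We construct random approximations $\pi_k$ to $\tau$. Let $\pi_{k_0}$ be a fixed point of $\mathbf S$. Given $\omega$, let the $\pi_k$, $k_0<k\le k_1$, be independent, with laws

$$Q_k(t)=\frac{\mu(t)\exp\{-\varphi_{r_k}(\tau,t)\}}{\sum_{t'}\mu(t')\exp\{-\varphi_{r_k}(\tau,t')\}}.$$

For $k>k_0$, direct calculation gives

$$F_k:=F(\mu,\varphi_{r_k})=E\,D(Q_k\|\mu)+E\varphi_{r_k}(\tau,\pi_k). \tag{3.3}$$

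Put $F_{k_0}=E\varphi_{r_{k_0}}(\tau,\pi_{k_0})$ and $G=\sum_{k=k_0}^{k_1}r_kF_k$. The function $r\mapsto F(\mu,\varphi_r)$ is nonincreasing, and $F_{k_0}=O(r_{k_0}^{-2})$. Hence

$$G\le2\gamma(X)+o(1)\quad\text{as }k_0\to-\infty,\text{ uniformly in }k_1. \tag{3.4}$$

*Stratification.* For $x\in\mathbb R^{\mathbf S}$ and $k_0<k\le k_1$, put $d_k(x)=x(\pi_k)-x(\pi_{k-1})$ if

$$|x(\pi_j)-x(\pi_{j-1})|\le3r_j\quad\text{for all }k_0<j\le k,$$

and put $d_k(x)=0$ otherwise. Let $k(i)$ be the first $k\in\{k_0,\dots,k_1\}$ such that

$$|X_i(\tau)-X_i(\pi_k)|>r_k,$$

with $k(i)=\infty$ and $r_{k(i)}=0$ if there is none. Then $k(i)>k_0$.

Suppose that $k(i)<\infty$. The terms $d_k(X_i)$ with $k<k(i)$ sum to $X_i(\pi_{k(i)-1})-X_i(\pi_{k_0})$, and $X_i(\pi_{k(i)-1})$ is within $2r_{k(i)}$ of $X_i(\tau)$. The later terms total at most $6r_{k(i)}$ in absolute value. If $k(i)=\infty$, the whole sum telescopes. In either case,

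$$\Big|X_i(\tau)-X_i(\pi_{k_0})-\sum_kd_k(X_i)\Big|\le8r_{k(i)}+r_{k_1}. \tag{3.5}$$

Fix $k$, fix values of $\pi_{k_0+1},\dots,\pi_k$, and put $a=d_k/(6r_k)$. Since $|a|\le\frac12$,

$$Ee^{\zeta_ia(X_i)}=E\frac1{1-a(X_i)^2}\le\exp\{\tfrac43Ea(X_i)^2\}.$$

Also, for every $s\in\mathbf S$,

$$\sum_iEa(X_i)^2\le\tfrac14\big(\varphi_{r_k}(s,\pi_k)+\varphi_{r_{k-1}}(s,\pi_{k-1})\big).$$

Apply Lemma 3.1 to $H=(\pi_{k_0+1},\dots,\pi_k)$, with reference laws $\mu$ and

$$\psi=\sum_i\big(\zeta_ia(X_i)-\tfrac43Ea(X_i)^2\big),$$

the inner expectation being taken with $H$ held fixed. Taking $s=\tau$ above and using (3.3), we get

$$E\sum_i\zeta_id_k(X_i)\le6r_k\sum_{j\le k}F_j.$$

Sum over $k$ and use (3.5). Since $E\sum_i\zeta_iX_i(\pi_{k_0})=0$,

$$M(\zeta X)\le12G+8R+nr_{k_1},\qquad R:=E\sum_ir_{k(i)}|\zeta_i|. \tag{3.6}$$

A bracketing argument would now bound $R$ by the widths of the brackets. We bound it instead by $G$ and the size of a tree.

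*A sequence of questions.* For $k=k_0+1,\dots,k_1$ in turn, disclose $\pi_k$. Then run in a fixed order through all triples $(i,x,\sigma)$, where $x$ is a value of $X_i$ and $\sigma=\pm1$. For each triple, ask whether the event

$$B=\{k(i)=k,\ X_i=x,\ \sigma(x(\tau)-x(\pi_k))>r_k\}$$

occurs, and disclose the answer. We call $k$ the level of this question. Associated with it is the event

$$C=\{\sigma(x(\tau)-x(\pi_k))\le r_k/2\},$$

which is disjoint from $B$. Let $\mathscr H$ denote everything disclosed before the question, including the extra r.v.'s $\beta$ defined below. Both $B$ and $C$ are determined by $\omega$ and $\mathscr H$. Write

$$p=P(X_i=x),\qquad q=P(B\mid\mathscr H).$$

Call the question *idle* if $q=0$ or $q>16p$. Otherwise define the integer $l\ge0$ and the *charge* $c$ by

$$8p2^{-l}<q\le16p2^{-l},\qquad c=p(l+1)2^{-l}\le p. \tag{3.7}$$

Let $e$ be the entry (3.2) belonging to $(i,x,l)$, so that $p_e=p2^{-l-1}<q/16$. A question which is not idle is *bad* if $P(C\mid\mathscr H)<\frac12$, and *good* otherwise.

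A good question is *played* if no earlier played question had the same entry and no split of index $i$ has yet occurred. When a question is played, we use fresh randomness to draw a further r.v. $\beta$, which is disclosed with the answer. On $B$, let $\beta=1$ with probability $p_e/(2q)$. On $C$, let $\beta=-1$ with probability

$$q'=\frac{p_e}{2P(C\mid\mathscr H)}\le p_e\le\tfrac12.$$

In all other cases let $\beta=0$. We say that a *split* of index $i$ occurs if $\beta\ne0$. By construction,

$$P(\beta=1\mid\mathscr H)=P(\beta=-1\mid\mathscr H)=p_e/2. \tag{3.8}$$

The procedure has finitely many steps and finitely many possible histories. Given $\omega$ and the history before it, $\pi_k$ still has law $Q_k$.

*The remainder is bounded by the charges.* We apply Lemma 3.1 to the history up to the end of level $k$. For each $\pi_j$ the reference law is $\mu$. For a question, the reference law gives the answer yes with probability $q$. If the question is played, the reference law of $\beta$ after a yes is its actual law on $B$. After a no, it gives $\beta=-1$ with probability $q'$ and $\beta=0$ otherwise.

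The actual and reference laws of $\beta$ differ only outside $B\cup C$. There the relative entropy is $-\ln(1-q')\le2p_e\le q$. Thus, given $\mathscr H$, the expected relative entropy of any question is at most

$$-q\ln q-(1-q)\ln(1-q)+q\le q\ln(e^2/q). \tag{3.9}$$

Each $i$ with $k(i)\le k$ accounts for exactly one affirmative answer, which discloses the value $x_i$ of $X_i$. Take

$$\psi=\sum_{i:\,k(i)\le k}\Big(\ln\frac{\mathbf 1_{[X_i=x_i]}}{P(X_i=x_i)}+\frac{|\zeta_i|}2-\ln2\Big),$$

where the set of indices and the $x_i$ are read from the history. For a fixed history $Ee^\psi=1$, because $Ee^{|\zeta|/2}=2$. Each question is answered affirmatively with conditional probability $q$. Lemma 3.1, (3.3) and (3.9) therefore yield

$$\tfrac12E\sum_{i:\,k(i)\le k}|\zeta_i|\le\sum_{j\le k}F_j+E\sum q\ln\frac{2e^2p}q, \tag{3.10}$$

where the last sum runs over the questions of level at most $k$.

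Since $2e^2<16$, an idle question contributes at most zero to (3.10). By (3.7), any other question contributes at most $16c$. Replace the contributions by these bounds, multiply by $r_k$, and sum over $k$. Writing $r$ for the value of $r_k$ at the level of a question, we find

$$R\le4G+64\,E\sum_{\text{bad}}rc+64\,E\sum_{\text{good}}rc. \tag{3.11}$$

*Bad questions are paid for by the entropy.* By Markov's inequality, a given question is bad with probability at most $2P(C^c)$. Since $c\le p$, the expected total charge of the bad questions of level $k$ is at most

$$2\sum_{i,x}P(X_i=x)\,P\big(|x(\tau)-x(\pi_k)|>r_k/2\big)\le8E\varphi_{r_k}(\tau,\pi_k)\le8F_k.$$

Hence

$$E\sum_{\text{bad}}rc\le8G. \tag{3.12}$$

*Good questions are paid for by a tree.* A good question is played, or has the entry of an earlier played question, or follows a split of its index.

An entry belongs to at most two questions at each level, and it determines their charge. So a played question, together with all later questions having its entry, contributes at most four times its own $rc$.

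After a split of index $i$ at level $k$, all later questions of index $i$ contribute at most

$$\sum_{j\ge k}r_j\sum_{x,\sigma}P(X_i=x)\le4r_k.$$

A played question produces a split with conditional probability $p_e\le c$. Combining these facts,

$$E\sum_{\text{good}}rc\le8\,E\sum_{\text{played}}rc. \tag{3.13}$$

At each stage of the procedure, let $A$ be the support of $\tau$ given the history. Let $L$ consist of the entries of $L^*$ which have not been played and whose index has not been split. Both $A$ and $L$ decrease, so $\theta(A,L)$ never increases.

Consider a played question of level $k$. The sets

$$A'=\{s\in A:\sigma(x(s)-x(\pi_k))>r_k\},\qquad A''=\{s\in A:\sigma(x(s)-x(\pi_k))\le r_k/2\}$$

are nonempty, since $B$ and $C$ have positive conditional probability. The function $y_e=(l+1)x$ separates them by a gap of at least $a=(l+1)r_k/2$, and $p_ea=r_kc/4$.

If $\beta=1$, the new support lies in $A'$ and the new list is $L^e$. If $\beta=-1$, the new support lies in $A''$ and the new list is $L^e$. If $\beta=0$, the new support lies in $A$ and the new list is $L\setminus\{e\}$. By (3.8) and (2.9), the conditional expected decrease of $\theta(A,L)$ at this step is at least $r_kc/4$.

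The function $\theta$ is nonnegative, and $\theta(\mathbf S,L^*)$ is finite by Proposition 3.1. Summing the decreases gives

$$E\sum_{\text{played}}rc\le4\,\theta(\mathbf S,L^*). \tag{3.14}$$

By (3.11)–(3.14), $R\le K(G+\theta(\mathbf S,L^*))$. Insert this in (3.6), let $k_1\to\infty$ and $k_0\to-\infty$, and use (3.4). □

**4. Weak convergence and processes driven by Lévy noise.** The constant in Theorem 3.1 depends only on $\kappa$, so the theorem passes to triangular arrays and to their infinitely divisible limits.

Let $B(\mathbf S)$ be the space of bounded functions on the countable set $\mathbf S$, with the sup-norm $\|\cdot\|$. Convergence in law is understood in the sense of Hoffmann-Jørgensen. For each $n$, let $S_n=\sum_iY_{ni}$ be a finite sum of the form (1.1).

Given a finite partition $\mathscr P$ of $\mathbf S$, consider the processes $Y_{ni}(s)-Y_{ni}(t)$, indexed by the pairs $(s,t)$ lying in a common cell. Let $\gamma_n(\mathscr P)$ and $\Theta_n(\mathscr P)$ be their functionals (2.4) and (2.8).

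THEOREM 4.1 (Limit theorem). *Suppose that all masses in the array are $\kappa$-heavy for one $\kappa$, and that $\{\max_i\|Y_{ni}\|:n\ge1\}$ is uniformly integrable. Then $S_n$ converges in law in $B(\mathbf S)$ to a tight limit if and only if its finite-dimensional distributions converge and*

$$\inf_{\mathscr P}\limsup_{n\to\infty}\big(\gamma_n(\mathscr P)+\Theta_n(\mathscr P)\big)=0. \tag{4.1}$$

PROOF. Let $\|y\|_{\mathscr P}$ be the largest oscillation of $y$ on a cell of $\mathscr P$. By Theorem 3.1, (4.1) is equivalent to

$$\inf_{\mathscr P}\limsup_nE\|S_n\|_{\mathscr P}=0. \tag{4.2}$$

Convergence to a tight limit is equivalent to finite-dimensional convergence together with the following condition: for all $\varepsilon,\eta>0$ there is a $\mathscr P$ with $\limsup_nP(\|S_n\|_{\mathscr P}>\varepsilon)<\eta$ [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6]. Sufficiency follows by Markov's inequality.

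Conversely, suppose that $P(\|S_n\|_{\mathscr P}>\varepsilon)\le\eta\le1/24$. The inequalities of Hoffmann-Jørgensen and Lévy for independent symmetric summands [Ledoux and Talagrand (1991), Propositions 6.8 and 2.3] give

$$E\|S_n\|_{\mathscr P}\le6\varepsilon+6E\max_i\|Y_{ni}\|_{\mathscr P},\qquad P\big(\max_i\|Y_{ni}\|_{\mathscr P}>\varepsilon\big)\le2\eta.$$

Since $\|y\|_{\mathscr P}\le2\|y\|$, uniform integrability shows that $E\max_i\|Y_{ni}\|_{\mathscr P}\le2\varepsilon$ once $\eta$ is small enough, independently of $n$ and $\mathscr P$. This proves (4.2). □

The limit in Theorem 4.1 need not be Gaussian. In the classical i.i.d. setting the masses can be supplied artificially, and we obtain a nonrandom criterion for the process studied by Ossiander (1987).

COROLLARY 4.1. *Let $V_1,V_2,\dots$ be i.i.d., with $Ef(s,V_1)=0$ for $s\in\mathbf S$ and $E\|f(\cdot,V_1)\|^2<\infty$. Then $n^{-1/2}\sum_{i\le n}f(\cdot,V_i)$ converges in law to a tight limit if and only if* (4.1) *holds for $Y_{ni}=n^{-1/2}\zeta_if(\cdot,V_i)$.*

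PROOF. By the multiplier central limit theorem [van der Vaart and Wellner (1996), Theorem 2.9.2], convergence to a tight limit is unaffected by inserting i.i.d. centered nondegenerate multipliers satisfying $\int_0^\infty P(|\zeta|>u)^{1/2}du<\infty$. The finite-dimensional distributions converge, and $\max_i\|Y_{ni}\|$ is bounded in $L_2$. Apply Theorem 4.1. □

We turn to Lévy noise. Let $(\mathbf V,\mathscr V,m)$ be $\sigma$-finite and let each $f(s,\cdot)$ be measurable. Let $\lambda$ be a symmetric Lévy measure on $\mathbb R$, and let $\nu$ be the image of $\lambda\times m$ under $(u,v)\mapsto uf(\cdot,v)$. Assume that

$$\int\min\{y(s)^2,|y(s)|\}\,\nu(dy)<\infty\quad\text{for each }s\in\mathbf S. \tag{4.3}$$

Let $Z$ be the symmetric infinitely divisible process with Lévy measure $\nu$ and no Gaussian part.

Define $\gamma(\nu)$ by (2.4) with

$$\varphi_r(s,t)=\int\min\{r^{-2}(y(s)-y(t))^2,1\}\,\nu(dy).$$

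Define $\Theta(\nu)$ by (2.8), now calling a finite list admissible if its entries have distinct indices and, for some finite symmetric $\nu'\le\nu$,

$$\tfrac12\sum_ep_e\big(\psi(y_e)+\psi(-y_e)\big)\le\int\psi\,d\nu'\quad\text{for all convex }\psi\text{ with }\psi(0)=0. \tag{4.4}$$

THEOREM 4.2 (Lévy noise). *If* (4.3) *holds and $u\mapsto\lambda(\{x:|x|>u\})$ is log-convex on $(0,\infty)$, then, with $K$ universal,*

$$K^{-1}\big(\gamma(\nu)+\Theta(\nu)\big)\le E\sup_sZ(s)\le K\big(\gamma(\nu)+\Theta(\nu)\big).$$

PROOF. We may take $\mathbf S$ finite. Let $\mathbf V_k\uparrow\mathbf V$ have finite measure. Let $\nu_k$ be the image of $\lambda\times m$, restricted to $\{|u|>1/k\}\times\mathbf V_k$, under

$$(u,v)\mapsto\operatorname{sgn}(u)(|u|-1/k)f(\cdot,v).$$

The corresponding compound Poisson processes $Z_k$, constructed from the same Poisson points as $Z$, converge to $Z$ in $L_1$ by (4.3). By monotone convergence, $\gamma(\nu_k)\uparrow\gamma(\nu)$.

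For large $n$, consider $n$ i.i.d. summands with law $(1-|\nu_k|/n)\delta_0+\nu_k/n$. They have the form (1.1), with masses whose tail is proportional to $\lambda(\{|x|>u+1/k\})$ and hence log-convex. Their entropy integral is $\gamma(\nu_k)$. Their expected supremum tends to that of $Z_k$, as one sees by coupling the binomial and Poisson numbers of jumps.

A finite list admissible for these summands satisfies (4.4) with $\nu_k$ in place of $\nu'$. By symmetry and convexity, undoing the shrinkage by $1/k$ only increases the right side. Giving each entry its own index preserves every splitting tree. Hence the tree functional of these summands is at most $\Theta(\nu)$. Theorem 3.1 and a passage to the limit give the upper bound, and also $\gamma(\nu)\le KE\max Z$.

Finally, let $L$ satisfy (4.4). Let $N_e$ be independent differences of two independent Poisson r.v.'s of mean $p_e/2$. Since $P(|N_e|\ge1)\ge p_e/3$, (2.1) gives $\sum_iY_i^L\prec3\sum_eN_ey_e$. By (4.4) and the binomial approximation just used, the expected maximum of $\sum_eN_ey_e$ is at most that of the compound Poisson process with Lévy measure $\nu'$. That in turn is at most $E\max Z$, since $Z$ is obtained by adding an independent centered process. Proposition 3.1 gives $\Theta(\nu)\le6E\max Z$. □

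The hypothesis on $\lambda$ holds for the Lévy densities $|u|^{-1-\alpha}e^{-a|u|}$. These include symmetrized gamma noise, tempered stable noise, and stable noise with $1<\alpha<2$. In the stable case $\varphi_r(s,t)$ is a constant multiple of $r^{-\alpha}\int|f(s,v)-f(t,v)|^\alpha m(dv)$. This is the dependence of the entropy on $\alpha$ anticipated by Ossiander (1987).

**5. Remarks.** The assumption on the tails cannot be dropped. Let the masses be i.i.d. with $P(|\xi_i|>u)=\exp(-u^b)$ and $b>1$. Let $\mathbf S$ consist of the empty set and $N=\lceil(2\exp(k^b))^k\rceil$ disjoint sets of $k$ points each, and let $X_i(s)=\mathbf 1_s(i)$. With probability at least $1-e^{-1}$, all masses in some block exceed $k$, so $M(Y)\ge k^2/2$. On the other hand, $\gamma(Y)=O(k)$ by (2.5). The Littlestone dimension is one, so (2.10) with $u=(\ln Nk)^{1/b}$ gives $\Theta(Y)=O(k^{1+1/b})$. Within the Weibull family, therefore, (3.1) holds for all index sets exactly when $b\le1$. Disjoint blocks are a familiar obstruction to sequential selection; see Babaioff, Immorlica and Kleinberg (2007).

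Neither term in (3.1) can be omitted. If $\mathbf S$ consists of $\varnothing$ and $\{1,\dots,n\}$ and $\xi_i=\zeta_i$, then $M(Y)$ is of order $n^{1/2}$, while $\Theta(Y)=O(\ln n)$ by (2.10). For the other term, take a rooted tree of depth $J$ in which each vertex of depth $j-1$ has $2^{2^j}$ children. Let $\mathbf S$ be the set of paths from the root to a leaf, and attach to each vertex $v$ of depth $j\ge1$ the summand $2^{-j}\zeta_v\mathbf 1_s(v)$. Choosing the largest mass at each step shows that $M(Y)\ge J/K$. However, $\gamma(Y)\le4$ by (2.5), and a union bound shows that the largest summand has expectation at most $K$.

The last example also explains why trees are used in place of shattered sets. No two vertices are shattered by the paths, so the class has Vapnik–Červonenkis dimension one. The supremum is large because the points available at each stage depend on the earlier choices.

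For independent symmetric integrable processes $Y_i$ with no assumption on the tails, $Y_i\prec\zeta_iY_i$, and Theorem 3.1 gives the upper bound

$$M(Y)\le K\big(\gamma(Y)+\Theta(\zeta Y)\big).$$

We do not have a matching formula of this kind for arbitrary masses. By the first example, it would need a further term recording the coincidence of many moderate masses. Nor do we claim that $\Theta$ is easy to compute for every class. A single tree bounds it from below. An upper bound follows from any nonnegative function of $(A,L)$ which is increasing in $A$ and satisfies (2.9).
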